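# Information Design on General Routing Networks under Small Uncertainty: Link Warnings and an Exact Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner observes the state of a network and privately advises a fraction $\nu$ of non-atomic agents, aiming to minimize expected total latency. We give an exact semidefinite formulation whose size is polynomial in the number of *links*, for every acyclic network with one origin and one destination. We assume that latencies are affine with known slopes, that every link is used in the absence of information, and that the shocks have nondegenerate covariance and lie below an explicit threshold. The formulation is exact under full participation and on an interval of low participation rates. There, an optimal policy needs no aggregate randomization and warns each agent about at most one link. At $\nu=1/2$ the same problem is NP-hard. For low participation, we also prove asymptotic exactness for general priors of vanishing variance and for smooth latencies, and a tight logarithmic guarantee for affine latencies with shocks of any size.

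## I. Introduction

Private route recommendations can reduce congestion, provided that agents are willing to follow them. This *obedience* requirement has one constraint for every pair of routes, and the number of routes can be exponential in the number of links. The constraints are also non-convex in the flows.

Zhu and Savla [1] formulated this problem with partial participation and reduced it to polynomial optimization over route flows. For two affine links, they showed that the first semidefinite relaxation is exact and that *diagonal* policies, which use one flow per state, are optimal. They asked whether structure can make larger networks tractable, and how much diagonal policies can lose.

To our knowledge, later exact results remain confined to few routes or to the first-best flow. A semidefinite formulation for at most four routes is given in [2], and optimality of deterministic policies for a class of two-action games in [3]. Conditions under which private signals attain the system optimum appear in [4], [5]. Algorithms and hardness results for general networks concern public signals [6], [7], or the weaker ex ante form of obedience in atomic games [8].

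We relax obedience to deviations that are linear in link flows. By duality, a flow passes this test exactly when each link can be assigned a suitable detour around it. We then turn these detours into messages. An agent who is warned about a link expects a delay on that link and is otherwise indifferent among routes. This makes the agent obey against *all* deviations.

Linear deviations come from work on learning in games [9], [10], where they generally give a strict relaxation of correlated equilibrium. Our quadratic dual certificate, and its use to exclude noise, follow ideas from information design with continuous actions [11], [12]. The step from the relaxation back to obedient route choices is the new ingredient.

The contributions are as follows. First, under the assumptions in the abstract, we solve the design problem exactly (Theorem 1). The restriction on the participation rate cannot be removed unless P = NP (Theorem 5). Second, for low participation, the formulation is asymptotically exact for rare large incidents (Theorem 2) and for small uncertainty in smooth latencies (Theorem 4). Third, we bound the loss of diagonal policies in the affine model. With low participation and all links used, they obtain within a logarithmic factor of the possible savings (Theorem 3). Without these conditions they can lose the whole price of anarchy (Proposition 3). We do not obtain an exact algorithm for large shocks on general networks.

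Section II formulates the problem. Section III develops the semidefinite program and the policies. Section IV treats general latencies and complexity, and Section V concludes. All proofs are in the Appendix.

**Notations:** $\mathbf 1_e$ is the unit vector of link $e$, and $u\cdot v$ is the ordinary dot product. Norms, adjoints and traces refer to the inner product $\langle\cdot,\cdot\rangle$ of Section II-B. We write $u\otimes v$ for the map $h\mapsto\langle v,h\rangle u$, and $\|z\|_2=(\mathbb E\|z\|^2)^{1/2}$ for a random vector $z$.

## II. Problem Formulation and Preliminaries

Consider an acyclic network with $m$ links, one origin-destination pair, at least two routes, and unit demand. Let $\mathcal F(t)$ be the set of nonnegative link flows of volume $t$. The state $\omega$ takes $s$ values and has a common prior. Except in Section IV-A, the latencies are
$$\ell_{\omega,e}(f_e)=a_ef_e+b_{\omega,e},\qquad a_e\ge1,\quad b_{\omega,e}\ge0. \tag{1}$$
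For positive slopes, $a_e\ge1$ is only a choice of units.

### A. Signaling Policies

A *policy* consists of a finite message set and random volumes $\pi_j\ge0$, jointly distributed with $\omega$, with $\sum_j\pi_j=\nu$. A random set of participants of volume $\pi_j$ receives message $j$. The policy is *diagonal* if $\pi$ is a function of $\omega$.

Let the recipients of $j$ split according to $q^j\in\mathcal F(1)$, and let $y\in\mathcal F(1-\nu)$ be the flow of non-participants. Put $x=\sum_j\pi_jq^j$, $f=x+y$ and $\ell=\ell_\omega(f)$. These flows form an *equilibrium* if
$$q^j\in\arg\min_{q\in\mathcal F(1)}q\cdot\mathbb E[\pi_j\ell]\quad\text{for all }j,\qquad y\in\arg\min_{y'\in\mathcal F(1-\nu)}y'\cdot\mathbb E\ell. \tag{2}$$
Equilibria are the minimizers of the expected Beckmann potential. Hence they exist, and $f$ is almost surely unique. The cost of the policy is $J=\mathbb E[f\cdot\ell]$.

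Decomposing each $q^j$ into routes gives an obedient recommendation policy with the same flow, and preserves diagonality. The least cost $J^*(\nu)$ is therefore the value of the private design problem of [1]. It is attained, by weak compactness of recommendation policies.

Let $\bar f$ and $J_0$ be the equilibrium flow and cost without information. The *savings* of a policy are $J_0-J$, and $S^*(\nu)=J_0-J^*(\nu)$. The following holds throughout, except in Proposition 3 and Section IV-A.

**Assumption 1.** $\rho:=\min_e\bar f_e>0$.

### B. Link Coordinates

Let $\langle u,v\rangle=\sum_ea_eu_ev_e$, so that $|u_e|\le\|u\|$. Let $H$ be the space of signed circulations. For $v\in\mathbb R^m$, define $[v]\in H$ by $\langle[v],h\rangle=v\cdot h$ for all $h\in H$. Then $[v]=0$ exactly when all routes have the same length under $v$. Define
$$w=-[b_\omega-\mathbb Eb_\omega],\qquad W=\mathbb E[w\otimes w],\qquad V=\mathbb E\|w\|^2,\qquad\delta=\max_\omega\|w\|,$$
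where $W$ acts on $H$. When $\bar f+w\ge0$, this flow is the equilibrium of fully informed agents.

Put $\Delta=(\sum_ea_e)^{1/2}$ and $\kappa=\Delta/\rho$. Let $c$ be the orthogonal projection of $\bar f$ onto $H$, so that $\|c\|\le\Delta$. For a random flow $f$ we always write
$$z=f-\bar f,\qquad g=w-z.$$

**Lemma 1.** We have $g=-[\ell]$ and
$$J_0-J=\mathbb E\langle c+z,g\rangle. \tag{3}$$
If $\nu\le\rho$, then $\mathbb Ez=\mathbb Eg=0$ whenever the non-participants satisfy (2). In that case, the equilibrium $z$ of a policy $\pi$ is the $L^2$ projection $\Pi_\pi w$ of $w$ onto
$$\mathcal Z_\pi=\Big\{\sum_j(\pi_j-\mathbb E\pi_j)q^j:\ q^j\in\mathcal F(1)\Big\}.$$

We refer to $\nu\le\rho$ as *low participation*.

## III. An Exact Semidefinite Formulation in Link Space

### A. Link Obedience

Let $\mathcal L$ be the cone of $m\times m$ matrices that have nonpositive off-diagonal entries and map flows into $H$. For $y\in\mathcal F(1-\nu)$ and a square-integrable $z\in H$, put $x=\bar f+z-y$, without requiring $x\ge0$. Consider the conditions
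$$\mathbb E\langle Lx,g\rangle\ge0\quad\text{for all }L\in\mathcal L, \tag{4}$$
$$\mathbb E\langle y-y',g\rangle\ge0\quad\text{for all }y'\in\mathcal F(1-\nu). \tag{5}$$
A *detour* for link $e$ is a nonnegative flow $u^e$, of any volume $r_e\ge0$, that does not use $e$.

**Proposition 1.** Every equilibrium satisfies (4) and (5). Condition (4) holds if and only if there are detours with
$$\mathbb E[x\otimes g]=-\sum_eu^e\otimes[\mathbf 1_e]. \tag{6}$$
Together, (5) and (6) imply
$$\mathbb E\langle z,g\rangle\ge0,\qquad\|z\|_2^2+\|g\|_2^2\le V,\qquad\sum_er_e\le\frac V{4\rho},\qquad\|\mathbb Eg\|\le\frac V{4\rho}. \tag{7}$$

Take $y=(1-\nu)\bar f$, and introduce $\bar z=\mathbb Ez$, $X=\mathbb E[z\otimes w]$ and $Z=\mathbb E[z\otimes z]$. Maximizing (3) subject to (4) and (5) becomes
$$\begin{aligned}\max\quad&\operatorname{tr}(X-Z)-\langle c,\bar z\rangle\\ \text{s.t.}\quad&Z-X+\nu\bar f\otimes\bar z=\sum_eu^e\otimes[\mathbf 1_e],\qquad u^e\text{ a detour for }e,\\&\begin{pmatrix}1&0&\bar z^*\\0&W&X^*\\\bar z&X&Z\end{pmatrix}\succeq0,\qquad\bar z=0\ \text{ if }\nu<1.\end{aligned}\tag{8}$$
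This program has $O(m^2)$ variables and one matrix block of order at most $2m+1$.

### B. Warning Policies

A *warning policy* is a diagonal policy with a null message and at most one message per link, with the following property in equilibrium. Given the null message, all routes have equal expected latency. Given message $e$, the routes avoiding $e$ have equal expected latency, and the routes through $e$ are slower.

**Theorem 1.** Suppose that $W\succ0$ and that, with $\gamma=V/\lambda_{\min}(W)$,
$$\eta:=2(\kappa\gamma/\rho)^2\,\delta\le1. \tag{9}$$

(i) Let $\nu=1$ or $\eta\le\nu\le\rho$. Then $S^*(\nu)$ equals the value of (8), and a warning policy is optimal. All optimal policies induce the same link flow, which is an affine function of $b_\omega$.

(ii) For every $\nu\in[0,1]$, some warning policy with participation $\nu+\eta(1-\nu)$ saves at least $S^*(\nu)$.

**Remark 1.**

(i) Scaling the shocks scales $\eta$ by the same factor. Condition (9) is conservative. For part (i), the proof only needs $W\succ0$ and inequality (11), which can be checked after solving (8).

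(ii) Program (8) depends on the prior only through its mean and covariance. Exponentially many states, as with independent links, do not enlarge it.

(iii) The optimal savings are constant for $\nu\in[\eta,\rho]$. Saturation in the participation rate was observed on small networks in [1], [13].

### C. Arbitrary Priors

Large incidents may empty some links, and $W$ may be singular. To cover such priors, add variables $z_\omega\in H$, representing $\mathbb E[z\mid\omega]$, and $\bar x\in\mathcal F(\nu)$, subject to
$$\bar z=\mathbb Ez_\omega,\quad X=\mathbb E[z_\omega\otimes w],\quad Z\succeq\mathbb E[z_\omega\otimes z_\omega],\quad\bar x\le\bar f,\quad\bar x+z_\omega\ge0. \tag{10}$$
Let $\hat S(\nu)$ be the value of (8) with (10), a semidefinite program of size polynomial in $m$ and $s$. For $\nu=1$ or $\nu\le\rho$, every equilibrium gives a feasible point with $\bar x=\bar f-y$. Hence $S^*(\nu)\le\hat S(\nu)$.

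On parallel links, a much weaker condition than (9) gives exactness.

**Proposition 2.** On any number of parallel links and for any prior, $S^*(1)=\hat S(1)$ whenever $V<\min_ea_e\bar f_e^{\,2}$.

On general networks, the planner can replace the missing nondegeneracy by randomizing message volumes.

**Theorem 2.** Let $0<\nu\le\rho$ and $\varepsilon\in(0,1]$. For every prior with $\sqrt V\le\varepsilon^3\nu/(8m^2)$, an explicit policy with $O(sm)$ messages saves at least $\hat S(\nu)-3\varepsilon V$.

### D. Diagonal Policies

Let $F(\nu)\ge S^*(\nu)$ be the largest savings when the planner may dictate the participants' routes, while non-participants still satisfy (2).

**Theorem 3.** Let $0<\nu\le\rho$ and $T=\lceil\log_2(16m\Delta)\rceil$. For every prior, a diagonal policy found by solving $T$ convex quadratic programs saves at least $F(\nu)/(8T)$. Conversely, there are such instances, with unit slopes and two states, in which $S^*(\nu)=O(F(\nu)/\log m)$.

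**Remark 2.** The proof also gives $S^*(\nu)\ge V\min\{1,\nu/(m\delta)\}/(32T)$. Thus the error in Theorem 2 vanishes relative to the savings when incidents of bounded size become rare.

Without Assumption 1 and low participation, diagonal policies have no guarantee beyond the price of anarchy.

**Proposition 3.** Over parallel networks with latencies (1) and $\nu=1$, the supremum of the ratio between the best diagonal cost and $J^*(1)$ is $4/3$.

## IV. Extension to General Latency Functions and Computational Complexity

### A. General Latency Functions

Let the $\ell_{\omega,e}$ be arbitrary nonnegative, strictly increasing $C^2$ functions, such as BPR functions with uncertain capacities. Put $\bar\ell=\mathbb E\ell_\omega$ and $\psi_\omega=\ell_\omega-\bar\ell$. We study the latencies $\bar\ell+\sigma\psi_\omega$ for $\sigma\in(0,1]$.

Unused links are now allowed. Assume that every route containing one is strictly slower at $\bar f$, and that $a_e:=\bar\ell_e'(\bar f_e)>0$ on used links. Choose units with $a_e\ge1$. On the used subnetwork, define $H$ and $c$ as before, and put $w=-[\psi_\omega(\bar f)]$ and $f^0=\bar f-c$. Let $\Gamma$ be the maximum of
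$$\mathcal G(z)=\mathbb E\langle z,w-z\rangle-\sum_ef^0_e\,\mathbb E\Big[\psi'_{\omega,e}(\bar f_e)z_e+\tfrac12\bar\ell_e''(\bar f_e)z_e^2\Big]$$
over $z$ with $\mathbb Ez=0$ that satisfy (4). This is a semidefinite program in $z_\omega$, $Z$ and the detours.

**Theorem 4.** As $\nu\to0$ and $\sigma/\nu\to0$, the optimal savings are $\sigma^2(\Gamma+o(1))$.

### B. Computational Complexity

Appendix C expresses the value of (8) as the minimum of a convex function over a rational polyhedral cone, with explicit bounds on a sublevel set. In the setting of Theorem 1(i), the ellipsoid method [14] therefore computes $J^*(\nu)$ in time polynomial in the input size and the number of requested bits.

Between low and full participation, the planner must also decide which links to leave to the non-participants. This choice is hard.

**Theorem 5.** With data in binary, computing $J^*(1/2)$ to polynomially many bits is NP-hard. This holds even on parallel networks that satisfy Assumption 1, $W\succ0$ and (9).

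## V. Conclusion and Future Work

In the setting of Theorem 1(i), exponentially many obedience constraints reduce to one detour per link, and $m+1$ messages are optimal. With low participation, the same formulation describes rare incidents and smooth latencies to leading order.

Several questions remain. The best threshold in (9) is unknown. Theorem 5 does not exclude an approximation scheme for the savings at intermediate participation. It is also open whether low participation admits a constant-factor approximation of the optimal savings for shocks of any size.

## Appendix

Fix $\phi\in\mathcal F(1)$ with $\phi_e\ge1/m$ for all $e$, obtained by averaging one route through each link. For $h\in H$, we have $\bar f+h\ge0$ if $\|h\|\le\rho$, and $\phi+h\ge0$ if $\|h\|\le1/m$.

### A. Proof of Lemma 1

By Assumption 1, all routes have equal expected latency at $\bar f$. Hence $[\ell]=z-w$ and $[\mathbb Eb_\omega]=-c$. Expanding the cost gives
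$$J-J_0=\mathbb E\big[\langle c,z\rangle+\|z\|^2-\langle w,z\rangle\big].$$
This is (3), because $\mathbb Ew=0$.

If $\nu\le\rho$, then $\bar f-\mathbb Ex\in\mathcal F(1-\nu)$. This flow equalizes expected route latencies, so by strict convexity it is the unique response $y$. Thus $z=x-\mathbb Ex$ and $\mathbb Eg=0$. The first condition in (2) now says that $\mathbb E\langle z'-z,w-z\rangle\le0$ for all $z'\in\mathcal Z_\pi$, which characterizes the projection. ∎

### B. Proof of Proposition 1

For $L\in\mathcal L$ and large $\tau$, the matrix $I-L/\tau$ is nonnegative and maps $\mathcal F(1)$ into itself. So (2) gives $Lq^j\cdot\mathbb E[\pi_j\ell]\le0$. Summing over $j$ gives (4), and (5) restates the second condition in (2).

Let $\bar H$ be the span of the flows. The right-hand sides of (6) form a polyhedral cone in $\bar H\otimes H$. Pair a linear map $L:\bar H\to H$ with $v\otimes h$ by $\langle Lv,h\rangle$. Then $L$ lies in the dual cone exactly when, for each $e$,
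$$(Lv)_e\le0\quad\text{for all }v\in\bar H\text{ with }v\ge0,\ v_e=0.$$
By Farkas' lemma, this means that on $\bar H$ the functional $(Lv)_e$ is a combination of coordinates with nonpositive coefficients outside $e$. So the dual cone consists of the restrictions of $\mathcal L$. Taking duals again shows that (4) and (6) are equivalent.

For $q\in\mathcal F(1)$, let $L_qv=v-|v|q$, where $|v|$ is the flow leaving the origin. Then $L_q\in\mathcal L$. Pairing (6) with $L_q$ gives $\mathbb E\langle x-\nu q,g\rangle=\sum_er_eq_e$. Adding (5) with $y'=(1-\nu)q$ yields
$$0\le\sum_er_eq_e\le\mathbb E\langle z,g\rangle+\langle\bar f-q,\mathbb Eg\rangle.$$
Since $z+g=w$, we have $\langle z,g\rangle\le\|w\|^2/4$. The choice $q=\bar f$ gives the first three bounds in (7). If $\mathbb Eg\ne0$, the choice $q=\bar f+\rho\,\mathbb Eg/\|\mathbb Eg\|$ gives the last. For later use, when $\mathbb Eg=0$ the choice $q=\phi$ gives $\sum_er_e\le mV/4$. ∎

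### C. Proof of Theorem 1

**Step 1: the relaxation has a unique, affine optimizer.** Fix $y\in\mathcal F(1-\nu)$. Conditions (4) and (5) say that $\mathbb E\langle Lz+\lambda,g\rangle\ge0$ for all $(L,\lambda)$ in the polyhedral cone
$$\mathcal K=\big\{(L|_H,\ L(\bar f-y)+\beta(y-y')):\ L\in\mathcal L,\ \beta\ge0,\ y'\in\mathcal F(1-\nu)\big\}.$$
For such a pair, put $R=I+L$ on $H$, $Q=(R+R^*)/2$ and $k=c+\lambda$.

We first claim that $\|R^{-1}\|\le\kappa/2$. Let $|\cdot|_{\mathcal B}$ be the norm on $H$ with unit ball $\mathcal B=\mathcal F(1)-\mathcal F(1)$. For large $\tau$, the map $I-L/\tau$ is nonexpansive in this norm. Since $R=(1+\tau)I-\tau(I-L/\tau)$, we get $|Rh|_{\mathcal B}\ge|h|_{\mathcal B}$. The claim follows because $\mathcal B$ lies between the balls of radii $2\rho$ and $\Delta$.

If $Q\succ0$, then $\langle Rz+k,w-z\rangle$ is maximized at $z^*=\frac12Q^{-1}(R^*w-k)$. Its expected maximum is
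$$\mathcal D(L,\lambda)=\tfrac14\operatorname{tr}(WRQ^{-1}R^*)+\tfrac14\langle k,Q^{-1}k\rangle.$$

Take $q=\bar f+c/\kappa$, $L=\kappa L_q$, $\beta=\kappa$ and $y'=(1-\nu)q$. This shows that $(\kappa I,-c)\in\mathcal K$, where $\mathcal D=(1+\kappa)V/4\le\kappa V/2$.

On the sublevel set $\{\mathcal D\le\kappa V/2\}$ we have $RQ^{-1}R^*\preceq2\kappa\gamma I$. Writing $R=Q+N$ with $N$ skew gives $RQ^{-1}R^*=Q+NQ^{-1}N^*$. Consequently
$$\|Q\|\le2\kappa\gamma,\qquad\|R\|\le2\kappa\gamma,\qquad\|Q^{-1}\|\le\kappa^3\gamma/2,$$
and $k$ is bounded. So the sublevel set is compact, and $\mathcal D$ attains its minimum at some $(L,\lambda)\in\mathcal K$ with $Q\succ0$.

At this point, put $g^*=w-z^*$. The derivative of $\mathcal D$ in direction $(L',\lambda')$ is $\mathbb E\langle L'z^*+\lambda',g^*\rangle$. It is nonnegative for every direction in $\mathcal K$, and zero in direction $(L,\lambda)$. Hence $z^*$ satisfies (4) and (5), and has savings $\mathcal D$. Every feasible $z$ satisfies
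$$\mathbb E\langle c+z,g\rangle\le\mathbb E\langle Rz+k,g\rangle=\mathcal D-\mathbb E\langle z-z^*,Q(z-z^*)\rangle.$$
So $z^*$ is the unique optimizer.

Moreover, $g^*-\mathbb Eg^*=Gw$, where $G=\frac12Q^{-1}R$ is invertible and $\|G^{-1}\|\le2\kappa^2\gamma$. Thus $z^*$ is affine in $g^*$, and $g^*$ has covariance $\Sigma=GWG^*\succ0$. Define
$$\xi=\Sigma^{-1}(g^*-\mathbb Eg^*)=(G^*)^{-1}W^{-1}w,\qquad M=\max_\omega\|\xi\|.$$
Then $MV\le2\kappa^2\gamma^2\delta=\eta\rho^2$.

**Step 2: from detours to warnings.** Drop the stars. Consider any participation rate and flow $y$ for which this $z$ satisfies (5) and (6). Suppose that
$$M\|\mathbb Eg\|\le\tfrac12,\qquad\mathbb Ex\ge2M\sum_eu^e. \tag{11}$$
Put $\chi=1-\langle\mathbb Eg,\xi\rangle\ge1/2$. Since $\mathbb E\xi=0$ and $\mathbb E[g\otimes\xi]=I$, we have $\mathbb E\chi=1$ and $\mathbb E[\chi g]=0$.

For each $e$ with $r_e>0$, send warning $e$ to the volume
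$$\pi_e=r_e(2M\chi-\xi_e)\ge0,$$
and route its recipients by $q^e=u^e/r_e$. Then $\mathbb E[\pi_eg]=-r_e[\mathbf 1_e]$. These agents therefore rank routes only by whether they use $e$, and $q^e$ is a best response.

The remaining flow is $u=x-\sum_e\pi_eq^e$. It is affine in $g$, and (6) gives $\mathbb E[u\otimes g]=0$. So $u-\chi\,\mathbb Eu$ is affine in $g$ and orthogonal to both $1$ and $g$. It must vanish, and therefore
$$u=\chi\Big(\mathbb Ex-2M\sum_eu^e\Big)\ge0.$$
This flow has a fixed direction, so it can be assigned to the null message. Its volume $\pi_0$ is proportional to $\chi$, whence $\mathbb E[\pi_0g]=0$. The recipients are indifferent among all routes. Together with (5), this proves (2).

By (7) and $MV\le\eta\rho^2$, condition (11) holds whenever $\mathbb Ex_e\ge\eta\rho/2$ for all $e$.

**Step 3: conclusion.** For (i), take $y=(1-\nu)\bar f$. Every equilibrium satisfies the relaxation for this $y$. This is immediate for $\nu=1$. For $\nu\le\rho$ it holds because $\mathbb Eg=0$, which makes (4) and (5) independent of $y$.

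It remains to check the bound on $\mathbb Ex$. If $\eta\le\nu\le\rho$, then $\mathbb Ex=\nu\bar f\ge\eta\rho$. If $\nu=1$, then $\mathbb Ex_e\ge\rho-V/(4\rho)\ge\rho/2$, since $V\le\delta^2\le\delta\le\eta\rho^2/2$. Steps 1 and 2 now give (i).

For (ii), let $y$ be the non-participants' flow under an optimal policy. By (7), $y_e\le\bar f_e+V/(4\rho)$. Step 1 gives $z^*$ with savings at least $S^*(\nu)$.

Replace $y$ by $(1-\eta)y$ and $x$ by $x+\eta y$. Condition (5) persists. So does (4), because (5) with $y'=y-Ly/\tau$ gives $\mathbb E\langle Ly,g\rangle\ge0$. The participants' mean flow on each link is now at least $\eta\rho-V/(2\rho)\ge\eta\rho/2$, so Step 2 applies. ∎

### D. Proof of Proposition 2

On parallel links, the maps $x\mapsto x_i(\mathbf 1_i-\mathbf 1_j)$ belong to $\mathcal L$. So any nonnegative random flow satisfying (4) is obedient.

By (7), an optimal policy has $\mathbb E\|z\|^2<\min_ea_e\bar f_e^{\,2}$. Hence there is an event $O$ of positive probability on which all its link flows are bounded away from zero.

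Take an optimizer for $\hat S(1)$ and put $\Sigma=Z-\mathbb E[z_\omega\otimes z_\omega]$. With probability $\theta$, recommend $\bar f+z_\omega$. Otherwise follow the optimal policy, and on $O$ add independent centered noise in $H$ with covariance $\theta\Sigma/((1-\theta)\Pr(O))$.

The noise can be chosen with magnitude of order $\sqrt\theta$, so the flows are nonnegative for small $\theta$. The moments $(\bar z,X,Z)$ are a convex combination of two feasible points. The new policy is therefore obedient and saves $(1-\theta)S^*(1)+\theta\hat S(1)$. Optimality forces $\hat S(1)\le S^*(1)$. ∎

### E. Proof of Theorem 2

Assume $V>0$, and take any feasible point of (8) and (10). Let $\xi,\xi'$ be independent of each other and of $\omega$. Let each be uniform on the vectors $\pm\sqrt{\dim H}\,h_i$, for an orthonormal basis $(h_i)$ of $H$. Put
$$\zeta=(Z-\mathbb E[z_\omega\otimes z_\omega])^{1/2}\xi',\qquad z=z_\omega+\zeta,\qquad t=\varepsilon\nu/2.$$
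Then $z$ has the prescribed moments, and $\|\zeta\|\le\sqrt{mV}\le t/m$. We construct a policy with
$$\|\Pi_\pi w-z\|_2\le3\varepsilon\sqrt V. \tag{12}$$

**Step 1: produce the flow.** Use two default messages, with routings $\bar x/\nu$ and $\phi$, and one special message for each value of $(\omega,\zeta)$. Their volumes $\pi^0$ are as follows.

- If $\|z\|\le t/m$, the defaults get volumes $\nu$ and $t-m\|z\|$. The special message gets $m\|z\|$, with routing $\phi+z/(m\|z\|)$, or $\phi$ if $z=0$.
- Otherwise the special message gets all of $\nu+t$. Its routing is proportional to $(\bar x+z_\omega)+(\zeta+t\phi)\ge0$.

In both cases $\sum_j\pi_j^0q^j=\bar x+t\phi+z$. The vector $\pi^0$ differs from $(\nu,t,0,\dots,0)$ by at most $6m\|z\|/\varepsilon$ in $\ell_1$ norm. Since $\mathbb Eg=0$, (7) gives
$$\sum_j\|\mathbb E[\pi_j^0g]\|\le3mV/\varepsilon.$$

**Step 2: correct the beliefs.** Add the warnings with $r_e>0$, setting $\pi_e^0=0$ and $q^e=u^e/r_e$. Define $v_e=-r_e[\mathbf 1_e]$ for warnings, and $v_j=-\mathbb E[\pi_j^0g]$ for the other messages.

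By (6), $\sum_jq^j\otimes v_j=0$. Taking volumes gives $\sum_jv_j=0$. By the last bound in Appendix B, $\sum_j\|v_j\|\le4mV/\varepsilon$. With $\beta=4m^{3/2}V/(\varepsilon t)$, set
$$\pi_j=\pi_j^0+\big(\sqrt m\,\|v_j\|+\langle v_j,\xi\rangle\big)/\beta\ge0.$$
This adds a constant flow of volume at most $t$. Add a further constant volume to a default message, so that the total is $(1+\varepsilon)\nu$.

By independence, $\mathbb E[\pi_j(g+\beta\xi)]=\mathbb E[\pi_j^0g]+v_j$. This equals $-r_e[\mathbf 1_e]$ for warning $e$, and zero for every other message. Each $q^j$ maximizes the corresponding linear functional, so $z=\Pi_\pi(w+\beta\xi)$. Furthermore,
$$\|\beta\xi\|\le8m^2V/(\varepsilon^2\nu)\le\varepsilon\sqrt V.$$

**Step 3: rescale.** Divide all volumes by $1+\varepsilon$. The new projection maps $(w+\beta\xi)/(1+\varepsilon)$ to $z/(1+\varepsilon)$. Projections are nonexpansive and $\|z\|_2\le\sqrt V$, which gives (12).

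By (7), both $z$ and $\hat z=\Pi_\pi w$ lie within $\sqrt V/2$ of $w/2$ in $L^2$. Their savings thus differ by $|\mathbb E\langle z-\hat z,w-z-\hat z\rangle|\le3\varepsilon V$. ∎

### F. Proof of Theorem 3

By Lemma 1 and concavity, $F$ is the maximum of $\mathbb E\langle z,w-z\rangle$ over $z=x_\omega-\mathbb Ex_\omega$ with $x_\omega\in\mathcal F(\nu)$. Let $x^*_\omega$ and $z^*$ attain it.

Centering a random vector preserves its expected inner product with $w$ and does not increase its $L^2$ norm. So the choice $x_\omega=\nu\phi+\frac12w\min\{1,\nu/(m\|w\|)\}$ shows that
$$F\ge\tfrac14\,\mathbb E\big[\|w\|\min\{\|w\|,\nu/m\}\big]. \tag{13}$$

**The policy.** Let $\Omega_0=\{\|w\|>\nu/m\}$. For $k\ge1$, let $\Omega_k=\{2^{-k}\nu/m<\|w\|\le2^{1-k}\nu/m\}$. Given $t\le\nu$, form a group of volume $2^{-k-1}t$ for each nonempty $\Omega_k$. This group is told the state if it lies in $\Omega_k$, and receives its own default message otherwise. The remaining participants receive a constant message.

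Let $\mathcal Z_t$ be the resulting set in Lemma 1, and $S_t$ the savings. The equilibrium $z_t$ attains
$$\Psi(t)=\max_{z\in\mathcal Z_t}\mathbb E\big[\langle z,w\rangle-\tfrac12\|z\|^2\big],$$
and $S_t=\max_{z\in\mathcal Z_t}\mathbb E\langle z,w-z_t\rangle$. Since $\mathcal Z_{2t}=2\mathcal Z_t$, concavity gives
$$\Psi(2t)-\Psi(t)\le\mathbb E\langle z_{2t}-z_t,w-z_t\rangle\le S_t.$$

At $t=\nu$, group 0 can displace the flow by $z^*/4$ on $\Omega_0$, starting from the default routing $\mathbb Ex^*_\omega/\nu$. Group $k\ge1$ can displace it by $w/4$ on $\Omega_k$, starting from $\phi$. In every state this displacement $u$ satisfies
$$\langle u,w\rangle-\tfrac12\|u\|^2\ge\tfrac14\langle z^*,w-z^*\rangle.$$
Hence $\Psi(\nu)\ge F/4$.

Any displacement on $\Omega_k$ has norm at most $2^{-k-1}t\Delta$. With (13), this gives $\Psi(t)\le2m\Delta Ft/\nu$, so $\Psi(2^{-T}\nu)\le F/8$. By telescoping, $S_t\ge F/(8T)$ for some $t\in\{2^{-1}\nu,\dots,2^{-T}\nu\}$.

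**Tightness.** Connect pairs of parallel links with unit slopes in series. Class $k=1,\dots,n$ has $4^k$ pairs. Their upper and lower intercepts are $1\mp\omega v_k$, where $v_k=2^{-k-1}$ and $\omega$ is a fair sign. Take $\nu=\rho=1/2$. The choice $z=w/2$ can be dictated, so $F=V/4=n/8$.

In any equilibrium, let $v_k\zeta_k$ be the average of $z_e$ over the upper links of class $k$. Let $s_k$ be the average of $\mathbb E[z_eg_e]$ over these links, and put $\alpha_k=\mathbb E[\zeta_k(\omega-\zeta_k)]$.

Jensen's inequality gives $s_k\le v_k^2\alpha_k$, so the savings are at most $\frac12\sum_k\alpha_k$. Deviating to fixed links in class 1 is unprofitable, so $\alpha_1\ge0$.

An agent can also copy, throughout class $k$, the choice made in a random pair of class $k-1$. As this is unprofitable,
$$\alpha_k\ge2\,\mathbb E[\zeta_{k-1}(\omega-\zeta_k)]\ge2\alpha_{k-1}+\mathbb E\zeta_{k-1}^2-\mathbb E\zeta_k^2.$$
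Summing over $k\ge2$ gives
$$\sum_k\alpha_k\le2\alpha_n+\mathbb E\zeta_n^2=\mathbb E[2\omega\zeta_n-\zeta_n^2]\le1.$$
Thus $S^*\le1/2=4F/n$, while $m<4^{n+1}$. ∎

### G. Proof of Proposition 3

Full information is diagonal. Its cost is at most $4/3$ times the system optimum [15], which proves the upper bound.

For the lower bound, fix $N\ge5$ and $k>80\ln N$, and let $n=N^k$. For each word in $\{1,\dots,N\}^k$, create a slow link of slope $n/N^2$ and a fast link of slope $n$. The *neighbors* of a slow link are the fast links within Hamming distance $k/4$.

The normal state has probability $1-p$, with intercept 1 on slow links and 0 on fast links. For each link $e$ there is also a state $\omega_e$ of probability $p/(2n)$. In that state the intercept is 0 on $e$ and, if $e$ is slow, on its neighbors. All other intercepts are $p^{-2}$. We let $p\to0$.

**A randomized policy.** In state $\omega_e$, recommend $e$ to everyone. In the normal state, draw a coordinate and a letter uniformly, and select the words having that letter there. Spread volume $1/2$ evenly over the selected slow links, and $2/N$ over the selected fast links. Spread the rest over the other fast links.

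The three latencies are $1+1/(2N)$, $2$, and at most $1/2$. So the limiting cost is at most $3/4+5/N$.

An agent recommended a slow link expects latency at least $3/2-o(1)$ on each neighbor, and so will not move there. Every other deviation from a recommendation $e$ is deterred by $\omega_e$. Thus the policy is obedient for small $p$.

**Diagonal policies.** In every state $\omega_e$, a slow link has intercept at least that of each neighbor. These states therefore contribute only $O(p)$ slack to the corresponding obedience constraints. Consequently, in any limit of normal-state flows, all neighbors of a used slow link have latency at least 1.

The bounded differences inequality [16] implies that two sets of words at distance greater than $k/4$ have densities with product at most $e^{-k/16}<N^{-5}$. If the used slow links have density at least $N^{-4}$, then a fraction $1-1/N$ of the fast links have latency at least 1. The cost is then at least $1-1/N$.

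Otherwise, with volume $v$ on slow links, the cost is at least $N^2v^2+(1-v)^2\ge1-1/N$. Letting $N\to\infty$ completes the proof. ∎

### H. Proof of Theorem 4

All estimates below are uniform over policies. Every limit point of $y$ is an equilibrium for $\bar\ell$, so $y\to\bar f$, and $z\to0$ uniformly. Eventually the unused links remain unused and $y$ is positive on the others. We may thus restrict to the used subnetwork, where $[\mathbb E\ell]=0$.

Taylor expansion gives $\ell_e=\bar\ell_e(\bar f_e)+a_ez_e+\sigma\psi_{\omega,e}(\bar f_e)+v_e$, with
$$v_e=\sigma\psi'_{\omega,e}(\bar f_e)z_e+\tfrac12\bar\ell_e''(\bar f_e)z_e^2+o(z_e^2).$$
In particular, $\|[v]\|\le o(1)\|z\|$. As in Lemma 1, the equilibrium conditions give
$$\mathbb Ez=-[\mathbb Ev],\qquad z-\mathbb Ez=\Pi_\pi(\sigma w-[v]).$$
Put $z^0=\Pi_\pi(\sigma w)$. Then $\|z^0\|_2\le\sigma\|w\|_2$ and $\|z-z^0\|_2\le2\|[v]\|_2$. Hence $\|z-z^0\|_2=o(\sigma)$.

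Since $f^0-\bar f\in H$ and $f^0\perp H$,
$$J=f^0\cdot\mathbb E\ell+\mathbb E[z\cdot\ell]=J_0+f^0\cdot\mathbb Ev-\mathbb E\langle z,\sigma w-z\rangle+o(\sigma^2).$$
So the savings are $\sigma^2\mathcal G(z^0/\sigma)+o(\sigma^2)$.

The vector $z^0$ is the equilibrium of the linearized model. By Proposition 1, $z^0/\sigma$ is feasible for $\Gamma$, which proves the upper bound.

Conversely, scale an optimizer for $\Gamma$ by $\sigma$. For small $\sigma/\nu$ it satisfies (10) with $\bar x=\nu\phi$ and shocks $\sigma w$. Applying (12) with $\varepsilon\to0$ gives policies with $\mathcal G(z^0/\sigma)\to\Gamma$. ∎

### I. Proof of Theorem 5

We reduce from Partition. Let $p_1,\dots,p_n$ be positive integers with sum $2B$, and let $P$ be their largest subset sum not exceeding $B$. Put $p_0=1$, $N=2B+1$ and $\varepsilon=N^{-C}$, for a large constant $C$. Below, $O(\cdot)$ hides fixed polynomials in $N$.

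**The instance.** On parallel links $0,\dots,n$, set
$$\bar f_i=\frac{p_i}N,\qquad c_i=-\varepsilon\bar f_i^{\,2}\ \ (i\ge1),\qquad c_0=-\sum_{i\ge1}c_i,\qquad a_i=\frac1{\bar f_i-c_i}.$$
Then $\sum_i1/a_i=1$, and $c$ is the projection of $\bar f$ onto $H$.

The state $(i,j)$ has probability $1/(a_ia_j)$ and shock $w=\varepsilon(\mathbf 1_i-\mathbf 1_j)$. The intercepts are $b_{\omega,e}=3-a_e(\bar f_e+w_e)$. Direct calculation gives $W=4\tau I$ with $\tau=\varepsilon^2/2$. So (9) holds for large $C$.

Let $h_i=\mathbb E\ell_i-\min_j\mathbb E\ell_j$. By (3), the savings are
$$V/4-\|z-w/2\|_2^2+\varepsilon\sum_{i\ge1}\bar f_i^{\,2}(h_i-h_0). \tag{14}$$
If $z-w/2$ is constant, then $\operatorname{Cov}(f_i,\ell_j-\ell_i)=\tau$ for all $i\ne j$.

**Upper bound.** Suppose that an obedient policy saves at least $V/4$. By (7), $\mathbb Ez$ and $h$ are $O(\tau)$. Then (14) gives $\|z-w/2\|_2^2=O(\varepsilon\tau)$, so the covariances above equal $\tau(1+O(\sqrt\varepsilon))$.

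Non-participants avoid the set $A=\{i:h_i>0\}$. Hence $\sum_{i\in A}\mathbb Ef_i\le1/2$, and integrality gives $\sum_{i\in A}p_i\le B$. For $i\in A$, obedience against a link with $h_j=0$ gives $\bar f_ih_i\le\tau(1+O(\sqrt\varepsilon))$. The savings are thus at most $V/4+\varepsilon\tau(P/N+O(\sqrt\varepsilon))$.

**Lower bound.** Choose $A\subseteq\{1,\dots,n\}$ with sum $P$. Set $h_i=(1-\varepsilon)\tau/\bar f_i$ on $A$ and zero elsewhere, and take $z=w/2+[h]$. Let $y$ have volume $1/2$, vanish on $A$, and be proportional to $\bar f$ elsewhere.

The complement of $A$ has $\bar f$-volume at least $1/2+1/(2N)$, and $z=O(\varepsilon)$. So $x=\bar f+z-y\ge0$. For $i\ne j$,
$$\mathbb E[x_i(\ell_i-\ell_j)]=(\mathbb Ex_i)(h_i-h_j)-\tau\le0,$$
and $y$ uses only links with $h_i=0$. The policy is therefore obedient. By (14), it saves $V/4+\varepsilon\tau(P/N+O(\varepsilon))$.

For large $C$, polynomially many bits of $J^*(1/2)$ determine $P$, and hence decide whether $P=B$. ∎
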